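# Approximate Counterfactual Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual distribution is *realizable* if an experiment on one unit can produce an exact sample from it. Raghavan and Bareinboim (2025) gave a complete algorithm for deciding realizability, leaving open how close an experiment can come when the answer is no. We determine this asymptotically for every joint counterfactual query, causal diagram and action set. With domains of size $d$, the best worst-case overlap between the sampled and the true distribution is $(1+O(1/d))\,d^{-\kappa}$, where the integer $\kappa$ is defined by a graph of the query. The result covers adaptive experiments, nested counterfactuals, overlapping mediators, and mechanisms that can be run several times. When each mechanism runs at most once, we obtain a complete criterion with a sharp gap for all domain sizes: a query is either realizable or forces total variation error at least $1/3$. Finally, when every input can be randomized and confounding is unrestricted, unlimited data improves the overlap by at most a constant factor.

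## 1 Introduction

The Pearl Causal Hierarchy sorts the distributions of a causal system into observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) layers (Bareinboim et al., 2022). Experiments can reach part of the third layer. Bareinboim, Forney and Pearl (2015) sampled $P(Y_x,X)$ by recording a unit's natural decision before overriding it.

Raghavan and Bareinboim (2025), henceforth RB, generalized this procedure to *counterfactual randomization*. They work under the *fundamental constraint of experimentation* (FCE), which allows each mechanism to act at most once on a unit. Their main theorem (RB, Thm. 3.5) states that the algorithm CTF-REALIZE decides which $\mathcal L_3$-distributions can be sampled exactly. Later work built graphical models (Yang and Bareinboim, 2025) and bandit algorithms (Park and Lee, 2026) on this class, and characterized what can be identified from it (Raghavan and Bareinboim, 2026).

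These characterizations answer yes or no. A query that fails the test might still be sampled with tiny error, or by an agent that adapts to what it reads, or after one mechanism is repeated. We therefore ask: *how accurately can an arbitrary counterfactual distribution be sampled with given physical resources?*

Our contributions are the following.

- In Sec. 2 we give a model of experiments that contains RB's. It also allows adaptivity, mediators that do not form a tree, and repeated runs of a mechanism.
- In Sec. 3 we prove three results.
  - Thm. 3.3 determines the optimal single-unit accuracy of every query, up to a factor that tends to 1 as the domains grow.
  - Thm. 3.4 extends RB's completeness theorem to the larger model. It also strengthens "no exact sample" to "error at least $1/3$", and this constant is optimal.
  - Thm. 3.6 and Cor. 3.7 bound the accuracy attainable with any number of units. The bound is tight up to a constant under full experimental control and unrestricted confounding.
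- In Sec. 4 we apply the results to fairness audits and crossover trials.

All proofs are in the appendices. App. A credits the techniques we borrow and states what remains open.

**Preliminaries.** Let $\mathcal G$ be an acyclic causal diagram. Each variable $V$ has a finite domain $D_V$ of size $d_V\ge2$. Fixing the exogenous variables of a structural causal model (SCM) turns each mechanism into a table $f_V:D_{\mathbf{Pa}_V}\to D_V$. We identify a *unit* $u$ with its collection of tables (Balke and Pearl, 1994), so an SCM gives a distribution over units. Let $M(\mathcal G)$ be the class of SCMs compatible with $\mathcal G$. Edges permit dependence without requiring it, so this class contains every point mass. Remark B.5 treats positivity.

A *term* of $V$ is an expression $t=V(a_P:P\in\mathbf{Pa}_V)$, where each *argument* $a_P$ is a constant in $D_P$ or a term of $P$. Its value $t(u)$ is computed recursively from the tables. Every potential response, nested or not, is a term. For example, $Y_{x'Z_x}$ is $Y(x',Z(x))$ in the usual mediation diagram.

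A *query* is a joint distribution $Q=P(\mathbf W_\star)$, where $\mathbf W_\star$ is a finite set of terms called *outputs*. The *term graph* $\mathcal T$ consists of the outputs and all their subterms, with identical expressions merged. It has an edge $s\to t$ whenever $s$ is an argument of $t$. Let $\mathcal T_V$ be its terms of $V$, let $K_V$ be the constants of $V$ used as arguments, and put $N_V=|\mathcal T_V|+|K_V|$.

The *overlap* of two distributions is $\mathrm{ov}(R,Q)=\sum_w\min\{R(w),Q(w)\}=1-\mathrm{TV}(R,Q)$.

## 2 Data-collection protocols

We describe an experiment by where values are stored and which mechanisms can read them.

**Definition 2.1 (Action set).** An action set $\mathbb A$ gives each variable $V$ its *own register* $[V]$ and finitely many *mediator registers*, all holding values of $V$. Each register $\rho$ has a capacity $k_\rho\ge1$, and we write $k_V=k_{[V]}$. Mediator registers are *writable*, while own registers may or may not be. Each edge $P\to V$ is *wired* to a nonempty set of registers of $P$.

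The registers of a new unit are empty. There are two actions.

1. $\text{Write}(\rho,v)$ adds the value $v$ to a writable register $\rho$.
2. $\text{Run}(V,i)$ reveals the *answer* $f_V(i)$ and adds it to $[V]$. It requires that, for each parent $P$, the value $i_P$ be present in every register to which $P\to V$ is wired.

Entries are never removed, and $\rho$ holds at most $k_\rho$ entries. We call $\mathbb A$ *controllable* if every register wired to an edge is writable. ■

**RB's action sets.** FCE is the case in which all capacities are 1. Register $[X]$ is writable when Fisherian randomization $\text{Rand}(X)$ is available. Writing to it leaves no room for the natural value of $X$. Each counterfactual randomization $\text{ctf-Rand}(X\to\mathbf C)$ is a mediator register. An edge $X\to C$ is wired to the smallest such $\mathbf C$ containing $C$, or to $[X]$ if there is none. App. B.1 checks this translation.

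RB's maximal action set $\mathbb A^\dagger$ has one mediator register per edge and is controllable. So is any action set that allows $\text{Rand}$ on every variable.

**Extensions.** An edge wired to several registers describes a child that perceives its parent through several mediators, which must agree. RB's tree assumption excludes this case. A capacity $k_V>1$ describes a mechanism that can be rerun without changing the unit.

**Definition 2.2 (Protocol).** A protocol chooses each action using private randomness and all earlier answers, and then reports a value for $\mathbf W_\star$. A *single-unit* protocol acts on one random unit. A *multi-unit* protocol may interleave actions on an almost surely finite number of independent units. ■

**Example 1 (Adaptivity helps).** Take $Y\leftarrow X\to Z$ with actions $\text{ctf-Rand}(X\to\{Y,Z\})$ and $\text{ctf-Rand}(X\to Z)$. CTF-REALIZE rejects $P(Y_x,Z)$, since it tags the first action with both $x$ and "Natural". An adaptive agent reads the natural value $x'$, writes $x$ through the first action, and restores $x'$ to $Z$ through the second. This gives an exact sample. RB's completeness proof concerns actions that do not depend on the unit's data, so adaptive agents need a different criterion. ■

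## 3 Approximate counterfactual realizability

**Definition 3.1 (Fidelity).** Let $R_\pi^{\mathcal M}$ be the law of the report of protocol $\pi$ in model $\mathcal M$. Define
$$\Phi_1=\sup_{\pi\text{ single-unit}}\ \inf_{\mathcal M\in M(\mathcal G)}\mathrm{ov}\big(R_\pi^{\mathcal M},Q^{\mathcal M}\big).$$
Define $\Phi_\infty$ in the same way using multi-unit protocols. The query is *realizable* if some single-unit $\pi$ has $R^{\mathcal M}_\pi=Q^{\mathcal M}$ for all $\mathcal M\in M(\mathcal G)$. ■

An agent that cannot evaluate every term can evaluate some and guess the missing values. One guess at a bottleneck may replace many guesses downstream.

**Definition 3.2 (Plan).** A plan is a set $F\subseteq\mathcal T$ of terms to be evaluated. Its *load* $L_\rho(F)$ on a register $\rho$ of $V$ is the set consisting of

- the $V$-arguments of the terms in $F\cap\mathcal T_C$, for all edges $V\to C$ wired to $\rho$; and
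- if $\rho=[V]$, also the terms in $F\cap\mathcal T_V$.

The plan is *feasible* if $|L_\rho(F)|\le k_\rho$ for every $\rho$, and $L_\rho(F)\subseteq F$ for every unwritable $\rho$. Its *guess set* $S(F)$ consists of the terms outside $F$ that are outputs or arguments of members of $F$. Put
$$p^\star=\max_{F\text{ feasible}}\ \prod_V d_V^{-|S(F)\cap\mathcal T_V|},\qquad \kappa=\min_{F\text{ feasible}}|S(F)|.\qquad\blacksquare$$

The empty plan is always feasible. Also, $S(F)=\emptyset$ only for $F=\mathcal T$, so $\kappa=0$ exactly when $\mathcal T$ is feasible.

> **Algorithm 1: GUESS-AND-RUN**
>
> **Input:** a feasible plan $F$. Set $\hat c=c$ for every constant $c$.
>
> For each variable $V$, in topological order:
> 1. For $s\in S(F)\cap\mathcal T_V$, draw $\hat s$ uniformly from $D_V$.
> 2. For $t=V(a_P)_P\in F$, set $\hat t\gets\text{Run}(V,(\hat a_P)_P)$.
> 3. For each register $\rho$ of $V$ and each $a\in L_\rho(F)$ not placed there by step 2, perform $\text{Write}(\rho,\hat a)$.
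>
> **Report** $(\hat t:t\in\mathbf W_\star)$.

Our main result is that no protocol does appreciably better than this one. Let
$$\varepsilon=\sum_V\frac{N_V(k_V+N_V)}{d_V}.$$

**Theorem 3.3 (Optimal fidelity).** For every diagram, action set and query, $\Phi_1\ge p^\star$. If $\varepsilon<1$, then
$$p^\star\ \le\ \Phi_1\ \le\ \frac{p^\star}{1-\varepsilon}.$$
In particular, if the diagram, query and action set are fixed and all domains have size $d$, then $\Phi_1=(1+O(1/d))\,d^{-\kappa}$. ■

The relative error $O(1/d)$ is of the best possible order. Consider $P(A_0,A_1,B_0,B_1)$ on $X\to A\to B$ with $\mathbb A^\dagger$, where subscripts are values of $X$. Here $\kappa=2$. After measuring $(A_0,B_0)$, only $d^2-d+1$ values of $(A_1,B_1)$ are possible, because $A_1=A_0$ forces $B_1=B_0$. Guessing among them gives $\Phi_1\ge1/(d^2-d+1)$.

Under FCE, the exact criterion needs no assumption on domain sizes.

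**Theorem 3.4 (Completeness with a sharp gap).** Suppose that all capacities are 1, or that $\varepsilon\le1/4$.

1. If $\mathcal T$ is feasible, then Algorithm 1 realizes $Q$.
2. Otherwise, every single-unit protocol has total variation error at least $1/3$ on some model in $M(\mathcal G)$.

The constant $1/3$ is attained by $P(X,Y_0)$ on the binary diagram $X\to Y$ with $\text{Rand}(X)$ as the only intervention. ■

Feasibility of $\mathcal T$ is checked in one pass over its arguments and their wiring. For $\mathbb A^\dagger$ under FCE, it says that each variable has at most one term. For unnested queries this is the criterion of RB's Cor. 3.7.

We next allow the agent to collect as much data as it likes.

**Definition 3.5 (Cut number).** For a set of variables $\mathbf C$, let $\mathcal T_{\mathbf C}=\bigcup_{V\in\mathbf C}\mathcal T_V$. Let $\lambda(\mathbf C)$ be the least size of a set $J\subseteq\mathcal T$ that, for some feasible $F$, meets every directed path from $\mathcal T_{\mathbf C}\setminus F$ to an output. Paths of length zero count. ■

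**Theorem 3.6 (Indistinguishable models).** Let $\mathbf C$ be a single variable or a set of variables pairwise joined by bidirected edges. Put $\lambda=\lambda(\mathbf C)$ and $n=|\mathcal T|$. Let $q$ be a prime with $q>n^22^n$ and $(N_V+1)q\le d_V$ for all $V$. Then $M(\mathcal G)$ contains $q^\lambda$ models such that

1. every multi-unit protocol has the same law of actions and answers in all of them; and
2. their query distributions have pairwise disjoint supports.

Consequently $\Phi_\infty\le q^{-\lambda}$. ■

**Corollary 3.7 (Limits of unlimited data).** Fix the diagram, query and action set, and let all domains have size $d\to\infty$.

1. If $\mathbb A$ is controllable and all pairs of variables may be confounded, then $\Phi_\infty=\Theta(d^{-\kappa})$.
2. For any $\mathbb A$, if all pairs may be confounded and $\mathcal T$ is infeasible, then $\Phi_\infty=O(1/d)$.
3. For any $\mathbb A$ and any diagram, if $|\mathcal T_V|>k_V$ for some $V$, then $\Phi_\infty=O(1/d)$. ■

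In case 1, Algorithm 1 on one unit comes within a constant factor of an agent that knows the exact distribution of every available experiment. Some assumption on confounding is necessary. On the unconfounded diagram $Y\leftarrow X\to Z$ with only $\text{Rand}(X)$, the query $P(Y_0,Z_1)$ has $\kappa=1$, yet two units give an exact sample.

Finally, unless $\mathrm P=\mathrm{NP}$, the optimization over plans has no efficient general solution, and no efficient criterion covers all the cases left out of Thm. 3.4.

**Proposition 3.8 (Complexity).** Computing $\kappa$ is NP-hard, even for unnested queries under FCE with $\mathbb A^\dagger$. With unrestricted capacities and domain sizes, deciding realizability is coNP-hard on a fixed four-variable diagram. ■

## 4 Applications: fairness audits and repeated trials

### 4.1 Causal fairness: auditing through a shared bottleneck

**Example 2 (Two committees).** A protected attribute $X$ affects an automatically generated summary $A$. The summary is read by admissions reviewers $Y^1,\dots,Y^m$ and scholarship reviewers $Z^1,\dots,Z^m$, each of whom gives one of $d$ scores. An auditor wants the joint law of all $Y^j_x$ and $Z^j_{x'}$, where $x\ne x'$.

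Under FCE with $\mathbb A^\dagger$, a feasible plan omits $A(x)$ or $A(x')$. It must then guess that summary or all $m$ scores based on it. Hence
$$p^\star=\max\{1/d_A,\ d^{-m}\}.$$
Suppose instead that the summarizer can be run twice, so that $[A]$ and its input register have capacity 2. Then $\mathcal T$ is feasible and the audit is exact, although each reviewer still sees the candidate once. ■

### 4.2 Experiment design: the value of one more period

**Example 3 (Crossover trials).** Consider $P(Y_{x_1},\dots,Y_{x_m})$ on $X\to Y$, and suppose each unit can receive $k<m$ treatments without changing. Then $\kappa=\lambda(\{Y\})=m-k$. Thms. 3.3 and 3.6 give $\Phi_\infty=\Theta(d^{-(m-k)})$ even without confounding. Each extra period gains a factor of order $d$, whereas any number of extra participants gains at most a constant factor. ■

## 5 Conclusion

Realizability is the case $\kappa=0$ of a quantitative law. On large domains, the best single-unit fidelity is asymptotically the probability of guessing the cheapest set of values that the experiment cannot produce. This holds for adaptive agents and beyond FCE. Under full control and unrestricted confounding, the same exponent applies to any amount of data.

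# Appendices

## A Discussion

**Identification and bounding.** Raghavan and Bareinboim (2026) give a complete identification algorithm for $\mathcal L_3$ data and locate the limit of exact identification from realizable distributions. Non-identifiability requires only two indistinguishable models with different answers. Thm. 3.6 constructs many models with mutually singular answers, and Cor. 3.7(1) matches their number with a protocol. Emadi (2026) uses parity constructions on particular diagrams to obtain many models with equal interventional and different counterfactual distributions.

**Graphical criteria.** The obstruction "two terms of one variable" is known. It underlies RB's criterion, which uses the counterfactual ancestors of Correa et al. (2021). Earlier forms are the recanting witness (Avin et al., 2005) and the distinction between edge and path interventions (Shpitser and Tchetgen Tchetgen, 2016).

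**Origins of the techniques.** Lemma B.1 uses the easy direction of Yao's principle (Yao, 1977). Algorithm 1 resembles guess-and-determine attacks in cryptanalysis. Thm. 3.6 adapts coset coding (Ozarow and Wyner, 1984) and its network versions (Cai and Yeung, 2002; El Rouayheb et al., 2012), with coefficients chosen as in Koetter and Médard (2003). Cuts in term graphs, and the device of labelling a value by its term, appear in Riis and Gadouleau (2010).

**Limitations.** On small domains under FCE we obtain the criterion and the gap, but not the exact value of $\Phi_1$. We determine the order of $\Phi_\infty$ in the setting of Cor. 3.7(1), and more generally whenever $\lambda(\mathbf C)=\kappa$ for some $\mathbf C$ allowed by Thm. 3.6. Its order in the remaining cases is open. The constants in Cor. 3.7 depend on the query.

## B Realizability proofs

### B.1 Relation to RB's model

In RB's model, two counterfactual randomizations of a variable act on nested or disjoint sets of children. The smaller one supersedes the larger, and each supersedes $\text{Rand}$. Children with the same smallest covering action therefore receive the same value. That value is either imposed by the agent or is the natural value, which the agent can read. In both cases it can be written to their register. Uncovered children receive the single entry of $[X]$. Thus every RB experiment is a protocol with unit capacities, and our impossibility results apply to it.

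Conversely, for these action sets Algorithm 1 is carried out by performing the intervention that corresponds to each write. If only randomization is available, use a uniform device and discard the unit when the draw differs from the intended value, as RB do. The registers written are fixed in advance, so the probability of keeping a unit does not depend on the unit or on the guesses.

For an unnested query, the term of $W$ under $do(\mathbf x)$ contains exactly those constants of $\mathbf x$ whose variables are ancestors of $W$ once edges into $\mathbf X$ are deleted. These constants also determine the term. So $\mathcal T$ corresponds to RB's ancestor set $An(\mathbf W_\star)$.

### B.2 Proof of Theorem 3.3

**Lemma B.1.** For a single-unit protocol $\pi$,
$$\inf_{\mathcal M}\mathrm{ov}(R_\pi^{\mathcal M},Q^{\mathcal M})=\min_u\Pr[\pi\text{ reports }\mathbf W_\star(u)\text{ on }u].$$
Hence, for any distribution $\mu$ over units, $\Phi_1$ is at most the best success probability of a deterministic protocol under $\mu$.

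*Proof.* Point masses give "$\le$". In any model, the report and $\mathbf W_\star(u)$ form a coupling of $R^{\mathcal M}_\pi$ and $Q^{\mathcal M}$, which gives "$\ge$". For the last claim, bound the minimum by the average under $\mu$ and then fix the protocol's coins. The distribution $\mu$ need not be compatible with $\mathcal G$. ∎

**Lower bound.** Algorithm 1 places $|L_\rho(F)|\le k_\rho$ entries in $\rho$. It never writes to an unwritable register, because there $L_\rho(F)\subseteq F$ and step 2 supplies every entry. The inputs of each run are present by the definition of load. So all its actions are legal.

If all guesses are right, induction gives $\hat t=t(u)$ on $F\cup S(F)$, which contains the outputs. For an optimal plan this has probability $p^\star$ on every unit. Lemma B.1 gives $\Phi_1\ge p^\star$.

**Upper bound.** Assume $\varepsilon<1$, and put $e_V=d_V-N_V\ge1$.

*Step 1: a hard distribution.* Independently for each $V$, choose a uniformly random injection $x:\mathcal T_V\to D_V\setminus K_V$. Set $x(c)=c$ on constants. For $t=V(a_P)_P$, let $\mathrm{in}(t)=(x(a_P))_P$. The map $x$ is injective on the terms and constants of each variable, so distinct terms of $V$ have distinct inputs.

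Set $f_V(\mathrm{in}(t))=x(t)$. Fill every other entry of $f_V$ independently and uniformly from the $e_V$ values outside $K_V\cup x(\mathcal T_V)$. Call the resulting distribution $\mu$. Then $t(u)=x(t)$ for all $t$, and

$(\ast)$ the table $f_V$ takes no value in $K_V$, and it takes the value $x(t)$ only at $\mathrm{in}(t)$.

Fix a deterministic protocol. A *transcript* $\tau$ lists its actions and answers, and determines its report $w$. Let $j_V\le k_V$ be the number of distinct inputs on which $\tau$ runs $V$. The protocol produces $\tau$ exactly when the tables agree with these answers. Let $B_\tau$ be the event that it produces $\tau$ and that $w$ is correct. Suppose $\mu(B_\tau)>0$.

*Step 2: the transcript determines a feasible plan.* Call $t\in\mathcal T_V$ *hit* if $\tau$ runs $V$ on $\mathrm{in}(t)$. On $B_\tau$, property $(\ast)$ shows that $t$ is hit exactly when $x(t)$ is among the answers of $V$. In that case the input producing this answer is $\mathrm{in}(t)$, which reveals $x$ on the arguments of $t$.

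Now decode backwards, starting from the outputs with values $w$. If the value of a reached term is an answer of its variable, put the term in $F$ and continue to its arguments. Otherwise put it in $S$. This yields $F$, $S=S(F)$ and values $\sigma$ on $F\cup S$, all depending only on $\tau$. On $B_\tau$ we have $x=\sigma$ on $F\cup S$. For $s\in S$, the value $\sigma(s)$ is not an answer of its variable.

To see that $F$ is feasible, fix an outcome in $B_\tau$. For each $a\in L_\rho(F)$, the value $x(a)$ is an entry of $\rho$. These values are distinct, so $|L_\rho(F)|\le k_\rho$. If $\rho$ is unwritable, all its entries are answers. By $(\ast)$, $a$ is then not a constant, and the decoding puts it in $F$.

*Step 3: the probability of $B_\tau$.* Write $S_V=S\cap\mathcal T_V$. Let $E_V$ be the event that $f_V$ agrees with $\tau$ and $x=\sigma$ on $S_V$. Then $B_\tau\subseteq\bigcap_VE_V$.

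Reveal the pairs $(x|_{\mathcal T_V},f_V)$ in topological order. The earlier variables fix $\mathrm{in}(t)$ for all $t\in\mathcal T_V$, and hence fix the set $H$ of hit terms of $V$. If $H$ meets $S_V$, then $E_V$ is impossible, since some $\sigma(s)$ would be an answer.

Otherwise $E_V$ prescribes $x$ on $|H|+|S_V|$ distinct terms, which has conditional probability at most $e_V^{-|H|-|S_V|}$. Given $x$ on $\mathcal T_V$, each of the other $j_V-|H|$ queried entries independently agrees with $\tau$ with probability at most $1/e_V$. Therefore
$$\mu(B_\tau)\le\prod_Ve_V^{-j_V-|S_V|}\le p^\star\prod_Vd_V^{-j_V}\prod_V\Big(1-\frac{N_V}{d_V}\Big)^{-(k_V+N_V)}\le\frac{p^\star}{1-\varepsilon}\prod_Vd_V^{-j_V}.$$
The second inequality uses feasibility of $F$. The third uses $\prod_i(1-y_i)\ge1-\sum_iy_i$ for $y_i\in[0,1]$.

*Step 4: summing.* The number $\prod_Vd_V^{-j_V}$ is the probability of $\tau$ when all table entries are independent and uniform. These numbers sum to 1 over the transcripts of the protocol. Its success probability under $\mu$ is thus at most $p^\star/(1-\varepsilon)$, and Lemma B.1 finishes the proof. ■

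### B.3 Proof of Theorem 3.4

Part 1 is the case $S(F)=\emptyset$ of the lower bound above. Suppose $\mathcal T$ is infeasible. Then $p^\star\le1/2$, so $\varepsilon\le1/4$ gives $\Phi_1\le2/3$. It remains to prove $\Phi_1\le 2/3$ when all capacities are 1. Fix a topological order, and label two values in each domain 0 and 1.

**Lemma B.2 (Separation).** If $a\neq b$ are terms or constants of $P$, then the tables of $P$ and earlier variables can be chosen so that $a(u)\ne b(u)$.

*Proof.* Two constants already differ. If exactly one is a constant, let $f_P$ always return another value. If both are terms, they have different arguments at some parent. By induction, choose earlier tables that make their inputs differ, and let $f_P$ differ on these two inputs. ∎

For each non-output term, fix one successor in $\mathcal T$. For $J\subseteq\mathcal T$, let $J^\downarrow$ consist of $J$ and all terms reached from it by following these successors.

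**Lemma B.3 (Parity).** Let $\beta_t$, $t\in J^\downarrow$, be bits that vanish outside $J$. Suppose each $t\in J^\downarrow$ satisfies
$$t(u)=\beta_t\oplus\bigoplus_{s\in J^\downarrow:\ \mathrm{succ}(s)=t}s(u).\tag{1}$$
Then the outputs determine $\bigoplus_{t\in J}\beta_t$.

*Proof.* The chosen edges form a forest rooted at the outputs in $J^\downarrow$. Each root equals the XOR of the $\beta_t$ in its tree. ∎

If $t$ is the only term of its variable, we can enforce (1) by letting its table XOR the appropriate input coordinates, reading non-bit values as 0. Below, we do so for every term in $J^\downarrow\setminus J$. Tables not otherwise specified are fixed arbitrarily. By Lemma B.1, it suffices to bound the chance that a deterministic protocol predicts the parity.

**Case 1: some variable has two terms.** Let $V$ be the last such variable, and let $J=\{s,t\}\subseteq\mathcal T_V$ with $s\ne t$. By Lemma B.2, fix the earlier tables so that $s$ and $t$ have different inputs. Fill $f_V$ with independent fair bits, and let $\beta_s,\beta_t$ be its entries at these inputs. Every later variable has at most one term, so (1) can be enforced. The protocol sees at most one entry of $f_V$, and therefore succeeds with probability at most $1/2$.

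In the remaining cases every variable has at most one term. Write $t_C$ for the term of $C$. Let $\rho$ be a register, belonging to a variable $V$, at which feasibility fails. To *mask* a child $C$ with $t_C\in J$ means the following. Draw a uniformly random function $g_C:D_V\to\{0,1\}$, independently of everything else. Let $f_C(i)$ be the XOR of $g_C(i_V)$ and the input coordinates required by (1).

**Case 2: two children $C,C'$ read different arguments $a\ne b$ through $\rho$.** At most one of $a,b$ is a term, so a constant table $f_V$ can ensure $a(u)\ne b(u)$. Take $J=\{t_C,t_{C'}\}$ and mask both children. The parity is $g_C(a(u))\oplus g_{C'}(b(u))$.

Both children can be run only on the single value in $\rho$. That value differs from $a(u)$ or from $b(u)$, so one of the two bits remains uniform given the transcript. Success has probability at most $1/2$.

If Case 2 does not apply, at most one argument is read through $\rho$. Feasibility can then fail only if $\rho=[V]$, some child $C$ reads a constant through $\rho$, and either $\rho$ is unwritable or $V$ has a term. Label this constant 0.

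**Case 3: $[V]$ is unwritable.** Set $f_V\equiv1$, take $J=\{t_C\}$, and mask $C$. The parity $g_C(0)$ is never observed, so success has probability at most $1/2$.

**Case 4: $V$ has a term.** Set $f_V\equiv\beta$, where $\Pr[\beta=1]=2/3$ and $\Pr[\beta=0]=1/3$. Take $J=\{t_V,t_C\}$ and mask $C$. The parity is $\beta\oplus g_C(0)$.

Until $[V]$ is filled, neither $V$ nor $C$ has been run, so all answers are deterministic. The protocol therefore either always fills $[V]$ by running $V$, or never runs $V$.

- If it runs $V$, it can see $g_C(0)$ only when $\beta=0$. It succeeds with probability at most $\frac13+\frac23\cdot\frac12=\frac23$.
- If it never runs $V$, then $\beta$ is independent of the pair consisting of the transcript and $g_C$. It succeeds with probability at most $\frac23$.

This proves part 2.

**Sharpness.** For $P(X,Y_0)$ with only $\text{Rand}(X)$, the load of $\mathcal T$ on $[X]$ has two elements, so $\mathcal T$ is infeasible. Use the following protocol.

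- With probability $2/3$, run $X$. If $X=0$, run $Y$ and report both values. If $X=1$, report 1 and a fair bit.
- With probability $1/3$, write 0 to $[X]$, run $Y$, and report $(1,Y_0)$.

On a unit with $X=0$, success has probability $2/3$. On a unit with $X=1$, it has probability $\frac23\cdot\frac12+\frac13=\frac23$. Hence $\Phi_1=2/3$. ■

### B.4 Proofs of Theorem 3.6 and Corollary 3.7

The theorem is trivial for $\lambda=0$, so assume $\lambda\ge1$. Give each edge $s\to t$ of $\mathcal T$ a weight $\alpha_{st}\in\mathbb F_q$. Let $\Pi$ be the $\mathbf W_\star\times\mathcal T$ matrix whose $(o,s)$ entry is the sum, over directed paths from $s$ to $o$, of the product of their weights.

**Lemma B.4.** There are weights $\alpha$ and a $\lambda\times|\mathbf W_\star|$ matrix $\Lambda$ over $\mathbb F_q$ such that, for every feasible $F$, the columns of $\Lambda\Pi$ indexed by $\mathcal T_{\mathbf C}\setminus F$ have rank $\lambda$.

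*Proof.* Menger's theorem says that the maximum number of vertex-disjoint directed paths between two vertex sets equals the minimum size of a vertex set meeting all such paths. So for each feasible $F$ there are $\lambda$ disjoint paths from $\mathcal T_{\mathbf C}\setminus F$ to outputs.

Consider the minor of $\Lambda\Pi$ on the starting vertices of these paths. It is a polynomial of degree at most $\lambda n\le n^2$ in the entries of $\alpha$ and $\Lambda$. Set the weights to 1 on the paths and to 0 elsewhere, and let $\Lambda$ select the ends of the paths. The submatrix becomes the identity, so the polynomial is nonzero.

The product of these polynomials over all feasible $F$ is nonzero and has degree at most $n^22^n<q$. It is therefore nonzero at some point over $\mathbb F_q$. ∎

**The models.** In each $D_V$, choose values outside $K_V$ to represent a symbol $\bot$ and the pairs $(t,z)\in\mathcal T_V\times\mathbb F_q$. This is possible because $d_V\ge(N_V+1)q$. Call $t$ the *label* and $z$ the *payload* of $(t,z)$.

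An input $i$ *matches* $t=V(a_P)_P$ if $i_P=a_P$ whenever $a_P$ is a constant, and $i_P$ has label $a_P$ whenever $a_P$ is a term. An input matches at most one term. For $r\in\mathbb F_q^{\mathcal T}$, define a unit $u_r$ by
$$f_V(i)=\begin{cases}\big(t,\ r_t+\sum_{s\to t}\alpha_{st}z_s\big)&\text{if $i$ matches $t\in\mathcal T_V$, with payloads $z_s$,}\\ \bot&\text{if $i$ matches no term.}\end{cases}$$
By induction $t(u_r)$ has label $t$, and the vector of output payloads is $\Pi r$.

For $\theta\in\mathbb F_q^\lambda$, let $\mathcal M_\theta$ draw $r$ uniformly from
$$\{r:\ r_t=0\text{ for }t\notin\mathcal T_{\mathbf C},\ \ \Lambda\Pi r=\theta\}.$$
This set is nonempty by Lemma B.4 with $F=\emptyset$. Only the variables in $\mathbf C$ depend on the latent vector $r$, so $\mathcal M_\theta\in M(\mathcal G)$. Applying $\Lambda$ to the output payloads recovers $\theta$, which proves part 2.

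**Indistinguishability.** Fix a legal sequence $\tau$ of actions and answers on one unit. We show that the probability that the unit agrees with $\tau$ does not depend on $\theta$. This is clear if no $u_r$ agrees with $\tau$. Otherwise, let $F$ be the set of terms matched by inputs in $\tau$.

The plan $F$ is feasible. Every term in $L_\rho(F)$ is the label of an entry of $\rho$, and every constant in $L_\rho(F)$ is itself an entry. These entries are distinct, so $|L_\rho(F)|\le k_\rho$. If $\rho$ is unwritable, its entries are answers. They lie outside $K_V$ and their labels belong to $F$, so $L_\rho(F)\subseteq F$.

Whether $u_r$ agrees with $\tau$ depends only on $(r_t)_{t\in F}$. By Lemma B.4, every assignment of $r$ on $F\cap\mathcal T_{\mathbf C}$ has the same number of completions on $\mathcal T_{\mathbf C}\setminus F$ satisfying $\Lambda\Pi r=\theta$. So the coordinates in $F\cap\mathcal T_{\mathbf C}$ are jointly uniform under every $\mathcal M_\theta$. The other coordinates in $F$ are zero. This proves the claim.

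The probability of a finite multi-unit transcript is a product of these single-unit probabilities and the probabilities of the protocol's own choices. No factor depends on $\theta$, which proves part 1.

Every protocol thus has a report law $R$ common to all the models. One of the $q^\lambda$ disjoint supports has $R$-mass at most $q^{-\lambda}$. The overlap in the corresponding model is at most this mass. ■

**Proof of Corollary 3.7.** Let $N=\max_VN_V$. For large $d$, Bertrand's postulate gives a prime $q$ with $d/(2N+2)<q\le d/(N+1)$, and this prime exceeds $n^22^n$. Thm. 3.6 then gives
$$\Phi_\infty\le\big((2N+2)/d\big)^{\lambda(\mathbf C)}.$$

For part 1, let $\mathbf C$ contain all variables. Let $F$ be feasible, and let $J$ meet every path from $\mathcal T\setminus F$ to an output. Let $F'$ be the set of terms having a path to an output that is disjoint from $J$. Then $F'\subseteq F$.

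For a controllable action set, subsets of feasible plans are feasible: loads only shrink, and an unwritable register carries only the plan's own terms. So $F'$ is feasible. An output, or a term that is an argument of a member of $F'$, belongs to $F'$ unless it belongs to $J$. Hence $S(F')\subseteq J$, and $\lambda(\mathbf C)\ge\kappa$. The matching lower bound is $\Phi_\infty\ge\Phi_1\ge d^{-\kappa}$.

For part 2 let $\mathbf C$ contain all variables, and for part 3 let $\mathbf C=\{V\}$. In both cases every feasible plan omits a term of $\mathcal T_{\mathbf C}$. Every term has a path to an output, so $\lambda(\mathbf C)\ge1$. ■

**Remark B.5 (Positivity).** Requiring models to have full support does not change $\Phi_1$. Overlap is continuous in the law of the unit, and every point mass is a limit of models with independent full-support tables.

For controllable $\mathbb A$, the bound $\Phi_\infty\le q^{-\lambda}$ also survives. In $\mathcal M_\theta$, replace each table independently, with probability $\eta$, by a uniformly random table. Condition on the replacements, and let $F$ contain the matched terms of unreplaced variables. The capacity argument above still shows that $F$ is feasible, so the models remain indistinguishable. Each query distribution moves by at most $\eta$ times the number of variables in total variation. Now let $\eta\to0$. ■

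## C Complexity proofs

We prove Prop. 3.8 by reductions from vertex cover and 3-colorability, both NP-complete (Garey and Johnson, 1979). Take an undirected graph with $m\ge2$ edges.

**Computing $\kappa$.** Let $X$ take the vertices as values. Add a child $A^e$ of $X$ for each edge $e$. For each vertex $v$, add a variable $Y^v$ with parents $\{A^e:e\ni v\}$. The outputs are the responses $Y^v_{X=v}$. Assign this output and the terms $A^e(v)$ to the vertex $v$.

Under FCE with $\mathbb A^\dagger$, a plan is feasible exactly when it contains at most one of $A^e(v),A^e(v')$ for each edge $e=vv'$. Given a vertex cover, take the plan containing all terms assigned to vertices outside it. This plan is feasible and guesses one output per vertex of the cover.

Conversely, for each edge $e$, a feasible plan omits $A^e(v)$ for some endpoint $v$. Its guess set then contains $A^e(v)$ or the output of $v$. The vertices assigned to guessed terms therefore form a cover. Hence $\kappa$ equals the minimum size of a vertex cover.

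**Deciding realizability.** Use the diagram $X\to A\to Y\leftarrow E$. The values of $X$ are the vertices, those of $E$ are the edges, $d_A=3$ and $d_Y=2$. The outputs are the $2m$ terms $Y(A(v),e)$ with $v\in e$. Set $k_Y=2m-1$ and $k_A=d_X$. Give each edge of the diagram its own mediator register, large enough to hold the parent's whole domain.

The table $f_A$ is a 3-coloring of the graph. The number of distinct entries of $f_Y$ needed for the outputs is $2m$ minus the number of monochromatic edges. If no proper coloring exists, the agent runs $A$ on every vertex and then obtains all needed entries of $f_Y$. The query is then realizable.

If a proper coloring exists, fix $f_A$ to be one and fill $f_Y$ with independent fair bits. The outputs are $2m$ distinct entries, at least one of which is unseen. Lemma B.1 gives $\Phi_1\le1/2$. Thus the query is realizable exactly when the graph is not 3-colorable. ■
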